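# Depth Locks the First-Layer Features of Partially Over-Parameterized ReLU Networks Trained via Gradient Descent

Claude

*Autonomous unpublished manuscript*

#### Abstract

Convergence proofs for wide ReLU networks need activation patterns that hardly change, and they obtain them from weights that hardly move. In a partially over-parameterized network the first hidden layer is narrow and its weights can move far. We ask whether anything else can hold the patterns in place, and we show that depth does. We study gradient flow for a narrow layer followed by $D$ infinitely wide ReLU layers with small initial output. Take $n\gtrsim d$ random inputs in $\mathbb R^d$, a first layer of width $\gtrsim\log n$, and balanced binary labels of any magnitude. Above a finite depth, the first weight matrix remains an exact multiple of its initial value until most of the loss is gone. Its direction never changes by more than $O(1/D)$, its norm can grow arbitrarily, and the loss converges linearly to zero. For one wide layer we also show that the first layer initially follows a group-lasso shrinkage of the gradient predicted by the smooth theory.

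Keywords: Partial over-parameterization, ReLU, activation patterns, feature learning, depth, gradient descent.

## I. Introduction

Gradient descent provably fits the training data when every hidden layer of a ReLU network is wide [2], [3]. The proofs show that the weights barely move. Few gates then change, and the Gram matrix stays positive definite.

Kong [1] proposed to extend this picture to partially over-parameterized networks, in which a narrow first layer feeds a wide one, and measured the rate of pattern changes in each layer. However, a narrow layer does not slow down when the layers above it are widened [4]. This raises a question: *can the activation patterns stay fixed even though the narrow layer moves far?*

The gates of a sample in the wide layers depend, in the limit, only on the direction of its first-layer feature vector. We show that enough wide layers lock all these directions. The reason is the cusp of the ReLU tangent kernel. While the wide layers fit a sample, they dig a conical well in the loss at that sample's feature direction. The restoring force of a cone does not vanish with the displacement, so it acts as dry friction. This force grows linearly with depth, while the competing forces stay bounded.

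The main obstacle is that the limiting input gradient of a trained deep network is not known [4]. Our proof avoids it. It uses only an energy inequality, homogeneity, and convergence of function values.

We make two contributions. First, we give a locking criterion for every depth and verify it at large depth. This yields stable patterns and global convergence with a logarithmically wide first layer, arbitrarily far from the lazy regime. It also yields networks that interpolate a linear concept and predict it barely better than chance. Second, for the two-hidden-layer architecture of [1], we prove a converse to the criterion and compute the initial motion of the first layer.

## II. Related Works

**Lazy networks.** The tangent kernel and its finite-width approximation are studied in [5], [6]. Nguyen [7] proves convergence with a wide last hidden layer and narrow earlier layers, by keeping the last hidden features near their initial values. We use the model of [1] but none of its results. Its convergence theorem needs a further hypothesis at constant first-layer width $h_1$: a single training sample activates no first-layer neuron with probability $2^{-h_1}$, and then nothing moves.

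**Bottleneck networks.** The closest work is by Littwin et al. [4]. They derive limiting equations when one wide layer with a twice differentiable activation follows a bottleneck, and they leave several wide layers open. We treat any number of wide ReLU layers and solve for the first layer in the locked regime. Jordan, Liu and Ruan [8] find implicit sparsity in kernel feature selection. Their sparsity concerns input coordinates, whereas ours concerns the rotations of individual samples.

**Tools.** The non-smoothness of the ReLU tangent kernel [9] and its large-depth limit [10] are known. The balance identity below is a version of [11]. Passing an energy inequality to a limit follows the approach of [12].

## III. Preliminaries

### A. Notations

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors with labels $y_i$. Norms are Euclidean or Frobenius unless marked, and $\sigma$ is the ReLU. The first layer $A\in\mathbb R^{h_1\times d}$, with $h_1\ge2$, produces features $z_i=\sigma(Ax_i)$. It is followed by $D$ layers of width $h_2$:

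$$\zeta^0=z,\quad a^l=B^l\zeta^{l-1},\quad \zeta^l=\frac1\tau\sqrt{\frac2{h_2}}\,\sigma(a^l),\quad g(z;B)=\frac{w^\top\sigma(a^D)}{\sqrt{Dh_1h_2}}.\tag{1}$$

The entries of $w$ are fixed random signs. Initially the rows of $B^1$ are uniform on the sphere of radius $\tau\sqrt{h_1}$, and the entries of $B^2,\dots,B^D$ are $\mathcal N(0,\tau^2)$. All are independent. The case $D=1$ is the network of [1], where unit rows correspond to $\tau=h_1^{-1/2}$. The scale $\tau$ multiplies the initial function and does not affect the kernel. We condition on $A(0)=A_0$.

Put $u_i=g(z_i;B)$, $r=y-u$ and $L=\frac12\|r\|^2$. We train $\vartheta=(A,B)$ with infinitely small steps, meaning any solution of $\dot\vartheta\in-\partial L$ with the Clarke subdifferential. Along such solutions the chain rule holds and $\dot L=-\|\dot\vartheta\|^2$ almost everywhere [13]. Subgradients of $u_i$ are convex combinations of backpropagated gradients, with gates in $[0,1]$ at zero preactivations [14].

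Let $\theta_0=\theta$ be the angle between $z$ and $z'$, and define $\pi\cos\theta_{l+1}=\sin\theta_l+(\pi-\theta_l)\cos\theta_l$. The tangent kernel of (1) is

$$K(z,z')=\frac{\|z\|\|z'\|}{2h_1}k_D(\theta),\qquad k_D(\theta)=\frac1D\sum_{l=0}^{D-1}\cos\theta_l\prod_{j=l}^{D-1}\Big(1-\frac{\theta_j}\pi\Big).$$

We write $\mathcal H$ for its reproducing kernel Hilbert space and $\mathbf K(A)$ for the matrix $[K(z_i,z_j)]$.

**Proposition 1.** *On $[0,\pi/2]$ the function $k_D$ is Lipschitz, takes values in $[0,1]$, and satisfies:*

1. *$k_D(\theta)=1-\frac{D+1}{2\pi}\theta+O(\theta^2)$ for fixed $D$;*
2. *$|k_D'(\theta)|\le\cot(\theta/2)$;*
3. *$k_D\to\frac14$ locally uniformly on $(0,\pi/2]$ as $D\to\infty$;*
4. *$k_D(\theta)\le1-c_0$ for $\theta\ge1/D$, with an absolute constant $c_0>0$.*

### B. Problem Definition

We let $h_2\to\infty$ and then $\tau\to0$, with everything else fixed. A *limit trajectory* is a locally uniform limit of $(A(t),u(t))$ along networks with $\tau\to0$ whose initial weights lie in the typical events of Lemma 6. By Lemmas 6 and 7, on any bounded time interval the finite network is arbitrarily close to a limit trajectory with probability tending to one.

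In the limit, the fraction of changed gates of sample $i$ in wide layer $l$ is $\theta_{l-1}/\pi\le\theta/\pi$. Here $\theta$ is the angle between $z_i(t)$ and $z_i^0=z_i(0)$. Write

$$\lambda=\|A\|/\|A_0\|,\qquad \hat A=A/\lambda .$$

A trajectory is *locked* on $[0,T]$ if $\hat A=A_0$ there. The pattern change rate is then zero in every layer. By Lemma 7, a locked trajectory has $(r,\lambda)=(\bar r,\bar\lambda)$, where

$$\dot{\bar q}=\bar\lambda\bar r,\quad \bar r=y-\bar\lambda\mathbf K(A_0)\bar q,\quad \bar\lambda^2=1+\frac{\bar q^\top\mathbf K(A_0)\bar q}{\|A_0\|^2},\quad \bar q(0)=0.\tag{2}$$

Differentiation shows that $\|\bar r\|$ is nonincreasing, so (2) has a global solution. Our problem is to decide when training follows it.

### C. The General Position Assumption

**Assumption 1.** *No entry of any $A_0x_i$ vanishes, and the features $z_i^0$ are nonzero and pairwise non-parallel.*

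Let $S_i$ be the diagonal matrix of the initial first-layer gates of $x_i$, and let $P_z$ project onto $z^\perp$. The vector $R_iV=P_{z_i^0}S_iVx_i$ measures how a perturbation $V$ of $A_0$ rotates feature $i$. For $p,q\in\mathbb R^n$ define a force and a friction term:

$$F(p,q)=\sum_ip_iS_i\Big(\frac{q_i z_i^0}{2h_1}+\sum_{j\ne i}q_j\nabla_2K(z_j^0,z_i^0)\Big)x_i^\top,$$

$$N_{p,q}(V)=\mu_D\sum_ip_iq_i\|z_i^0\|\,\|R_iV\|,\qquad \mu_D=\frac{D+1}{4\pi h_1}.$$

Put $\Phi_{p,q}(V)=\langle F(p,q),V\rangle-N_{p,q}(V)$. The kernel is smooth at non-parallel pairs. Near the diagonal, Proposition 1 gives

$$K(z,z')=\frac{z^\top z'}{2h_1}-\mu_D\|z\|\|P_zz'\|+O(\|z'-z\|^2).$$

Hence, as $A,A'\to A_0$ and uniformly for bounded $p,q$,

$$\sum_{i,j}p_iq_j\big[K(\sigma(Ax_j),\sigma(A'x_i))-K(\sigma(Ax_j),\sigma(Ax_i))\big]=\Phi_{p,q}(A'-A)+o(\|A'-A\|).\tag{3}$$

We call $(p,q)$ *sticking* if $\Phi_{p,q}(V)<0$ for every nonzero $V\perp A_0$. Positive rescalings of $p$ and $q$ preserve this property.

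### D. The Rigidity Assumption

**Assumption 2.** *If $R_iV=0$ for all but at most $n/20$ indices $i$, then $V$ is a multiple of $A_0$.*

**Proposition 2.** *There are absolute constants $C,C'$ with the following property. Let $d\ge2$, $n\ge Cd$ and $h_1\ge C\log n$. Let the inputs and the rows of $A_0$ be independent uniform unit vectors. With probability $1-O(1/n)$, Assumptions 1 and 2 hold and*

$$\big|\|z_i^0\|/\ell-1\big|<C'\sqrt{\log n/h_1}\quad\text{for all }i,\qquad \ell^2=h_1/(2d).$$

## IV. Main Result

### A. Theorems of Locking

**Theorem 3.** *There are absolute constants $\eta_0,C>0$ with the following property. Let Assumptions 1 and 2 hold. Suppose that for some $\ell,Y>0$ and $\eta\in[n^{-1/2},\eta_0]$,*

$$\big|\|z_i^0\|/\ell-1\big|<\eta,\qquad y_i\in\{-Y,Y\},\qquad \Big|\sum_iy_i\Big|\le\eta nY.$$

*Then there are $D_0,C_1,c_1>0$, independent of $Y$, such that for $D\ge D_0$ every limit trajectory satisfies:*

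1. *It is locked up to a time $T_1$ with $L(T_1)\le C\eta^2L(0)$.*
2. *For all $t$, $\|\hat A(t)-A_0\|\le C_1/D$ and no first-layer gate changes.*
3. *For all $t$, $L(t)\le\exp(-\ell^2t/(2h_1))L(0)$.*
4. *For $t\ge T_1$, $\|A(t)\|\ge c_1\sqrt Y$.*

*Moreover, the finite network converges to zero loss with probability tending to one.*

By Proposition 2, the theorem covers $n\gtrsim d$ random inputs with $h_1\gtrsim\log n$ and every balanced labeling. One depth works for all label magnitudes, so part 4 puts it arbitrarily far from the lazy regime. It rests on the following criterion.

**Theorem 4.** *Let Assumption 1 hold and $D\ge1$. If $(y,y)$ is sticking and $(\bar r(t),\bar q(t))$ is sticking for $0<t<T$, then every limit trajectory is locked on $[0,T]$.*

*Conversely, let $D=1$ and suppose no $\bar r_i$ changes sign on $[0,T]$. If some limit trajectory is locked there, then $\Phi_{\bar r(t),\bar q(t)}(V)\le0$ for all $t\le T$ and $V\perp A_0$.*

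For one wide layer we can also describe the motion when friction is too weak to lock.

**Theorem 5.** *Let Assumption 1 hold and $D=1$. As $t\to0$, every limit trajectory satisfies*

$$A(t)=A_0+\tfrac{t^2}2V_*+o(t^2),\qquad V_*=\arg\min_V\ \tfrac12\|V-F(y,y)\|^2+N_{y,y}(V).$$

Here $F(y,y)$ is the gradient of the alignment $\frac12y^\top\mathbf K(A)y$ at $A_0$. Treating the kernel as smooth would give $V_*=F(y,y)$. The actual direction solves a group lasso [15] with one group per sample.

### B. Steps of Proof

We use five lemmas, proved in Appendix A. The first two pass to the limit at any depth. Let $b_p$ be the initial direction of row $p$ of $B^1$.

**Lemma 6.** *For $h_2\ge\tau^{-4}$ there are typical events, whose probability tends to one as $h_2\to\infty$ and then $\tau\to0$, on which the following hold.*

*(a) $|g(z;B(0))|\le\sqrt\tau\|z\|$ for all $z$.*

*(b) Let $z,z'$ be unit vectors and let $B,B'$ be within $1/\tau$ of $B(0)$. Any backpropagated $B$-gradients at $(z,B)$ and $(z',B')$ have inner product within $\tau$ of $K(z,z')$. The fraction of their gates that differ in layer $l$ is within $\tau$ of $\theta_{l-1}/\pi$.*

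*(c) $\|\sum_pw_pb_p1\{b_p^\top z>0\}\|\le\sqrt{h_2/\tau}$ for all $z$. For every intersection $E$ of at most $2h_1+3$ half-spaces, the empirical law $\hat{\mathbb P}$ of $(w_p,b_p)$ satisfies*

$$|\hat{\mathbb P}(E)-\mathbb P(E)|\le C\big(\sqrt{\mathbb P(E)\log h_2/h_2}+\log h_2/h_2\big),\qquad C=C(h_1).$$

**Lemma 7.** *Every sequence of typical networks with $\tau\to0$ has a subsequence converging to a limit trajectory. Each limit trajectory is locally absolutely continuous and satisfies*

$$u_i(t)=g_t(z_i(t)),\qquad g_t=\int_0^t\sum_jr_j(s)K(z_j(s),\cdot)\,ds,\tag{4}$$

$$-\dot L\ge\|\dot A\|^2+r^\top\mathbf K(A)r,\tag{5}$$

$$\tfrac12\tfrac d{dt}\|A\|^2=r^\top u=\tfrac12\tfrac d{dt}\|g_t\|_{\mathcal H}^2.\tag{6}$$

In particular $\lambda\ge1$, and $g_t$ is $O(t)$-Lipschitz on bounded time intervals.

The next two lemmas assume the hypotheses of Theorem 3. In them and their proofs, $C$ and $O(\cdot)$ denote absolute constants, and "large $D$" does not depend on $Y$.

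By Assumption 2 and compactness, there is $\gamma>0$ such that every $V\perp A_0$ has $\|R_iV\|\ge\gamma\|z_i^0\|\|V\|$ for more than $n/20$ indices. Set $C_1=2/\gamma$, $\kappa=\ell^2/(8h_1)$ and $m_i=\|z_i^0\|/\ell$. For large $D$, Proposition 1 shows that whenever $\|A-A_0\|\le C_1/D$,

$$\mathbf K(A)=\kappa(3I+mm^\top+E)\succeq2\kappa I,\tag{7}$$

where $E$ is symmetric with absolute row sums at most $10\eta\le1$.

**Lemma 8.** *For large $D$ there is $T_1$ such that, for $0<t\le T_1$, each of $\bar r(t)$ and $\bar q(t)$ is a positive multiple of a vector $(\alpha_iy_i)_i$ with $\alpha_i\in[\frac12,\frac32]$. With $\lambda_1=\bar\lambda(T_1)$ and $Q=\kappa\bar q(T_1)$,*

$$\|\bar r(T_1)\|_\infty+\|3\lambda_1Q-y\|_\infty+\lambda_1|m^\top Q|\le C\eta Y.\tag{8}$$

Thus every sample contributes friction of the right sign until the loss is small. Later the residuals may change sign. An energy barrier then takes over.

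**Lemma 9.** *For large $D$, a limit trajectory that is locked on $[0,T_1]$ satisfies $\|\hat A-A_0\|<C_1/D$ and $|\lambda/\lambda_1-1|\le C\eta$ for all $t\ge T_1$. Also $\lambda_1^4\ge nY^2/(8\kappa\|A_0\|^2)$.*

The last lemma identifies the force when $D=1$. Put

$$\partial K(z',z)=\frac{(\pi-\theta)z'+\|z'\|\cos\theta\ \mathrm{Sgn}(P_zz')}{2\pi h_1},\tag{9}$$

where $\mathrm{Sgn}(v)=v/\|v\|$ and $\mathrm{Sgn}(0)$ is the unit ball of $z^\perp$. At non-parallel pairs this is $\nabla_2K$.

**Lemma 10.** *Let Assumption 1 hold and $D=1$. Until a first-layer preactivation vanishes, every limit trajectory satisfies, almost everywhere,*

$$\dot A(t)\in\sum_ir_i(t)S_i\Big(\int_0^t\sum_jr_j(s)\,\partial K(z_j(s),z_i(t))\,ds\Big)x_i^\top.$$

### C. Finalizing the Proof

*Proof of Theorem 4:* Put $\hat z_i=\sigma(\hat Ax_i)$ and $p=\lambda r$. By (4), (6) and homogeneity,

$$-\dot L=\frac{\dot\lambda}\lambda r^\top u+\sum_ip_i\frac d{dt}[g_t(\hat z_i)],\qquad \|\dot A\|^2=\frac{\dot\lambda}\lambda r^\top u+\lambda^2\|\dot{\hat A}\|^2,$$

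and $r^\top\mathbf K(A)r=\sum_ip_i\dot g_t(\hat z_i)$. The radial terms cancel in (5), leaving

$$\sum_ip_i\Big(\frac d{dt}[g_t(\hat z_i)]-\dot g_t(\hat z_i)\Big)\ge\|\dot{\hat A}\|^2.\tag{10}$$

Fix $A_*$ with $\|A_*\|=\|A_0\|$. Put $z_i^*=\sigma(A_*x_i)$, $\xi=\hat A-A_*$, and

$$\mathcal E(t)=\sum_ip_i\,[g_t(\hat z_i)-g_t(z_i^*)].$$

On $[0,T]$ each bracket is $O(t\|\xi\|)$, and $\|\dot p\|=O(1+\|\dot\xi\|)$. Differentiate $\mathcal E$, use (10), and absorb the term $O(t\|\xi\|\|\dot\xi\|)$ into $\|\dot\xi\|^2$ by Young's inequality. This gives

$$\dot{\mathcal E}\ge\sum_{i,j}p_ip_j\,[K(\hat z_j,\hat z_i)-K(\hat z_j,z_i^*)]-Ct\|\xi\|.\tag{11}$$

*Locking starts.* Take $A_*=\hat A(t_0)$ for a small $t_0>0$. On $[0,t_0]$ the vector $p$ is close to $y$. Also $\xi$ is a chord of the sphere near $A_0$, so its component along $A_0$ is $o(\|\xi\|)$ as $t_0\to0$. By (3), the sum in (11) is $-\Phi_{y,y}(-\xi)+o(\|\xi\|)$. Since $(y,y)$ is sticking, $\dot{\mathcal E}\ge c\|\xi\|$ for some $c>0$. But $\mathcal E(0)=0$ because $g_0=0$, and $\mathcal E(t_0)=0$ because $\xi(t_0)=0$. Hence $\xi\equiv0$, and the trajectory is locked on $[0,t_0]$.

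*Locking continues.* Suppose it is locked on $[0,t']$ with $0<t'<T$, and take $A_*=A_0$. Then $g_{t'}=\sum_j\bar q_j(t')K(z_j^0,\cdot)$, and $g_t-g_{t'}$ is $O(t-t')$-Lipschitz. For $t$ slightly larger than $t'$, (3) and the sticking condition give

$$\mathcal E(t)=\Phi_{p(t'),\bar q(t')}(\xi(t))+o(\|\xi(t)\|)\le-c\|\xi(t)\|.$$

On the other hand, (11) gives $\mathcal E(t)\ge-C\int_{t'}^t\|\xi\|$. Grönwall's inequality forces $\xi=0$ beyond $t'$. The trajectory is therefore locked on $[0,T]$.

*Converse.* If $D=1$, the trajectory is locked and the residuals keep their signs, Lemma 10 gives $\langle\dot A,V\rangle\ge\Phi_{\bar r,\bar q}(V)$ almost everywhere. The left side vanishes for $V\perp A_0$, and the right side is continuous in $t$. ∎

*Proof of Theorem 3:* Consider pairs $(p,q)$ whose $i$-th entries lie in $\mathrm{sign}(y_i)\cdot[\frac12,\frac32]$. By Proposition 1, $\|F(p,q)\|$ is bounded independently of $D$. By Assumption 2, $N_{p,q}(V)\ge cD\|V\|$ for $V\perp A_0$, with $c>0$ independent of $D$. All such pairs are therefore sticking for large $D$.

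Lemma 8 and Theorem 4 give part 1. Lemma 9 and Assumption 1 give parts 2 and 4. Inequalities (5), (7) and $\lambda\ge1$ give $\dot L\le-4\kappa L$, which is part 3.

Finally, fix a large time $T$. With probability tending to one, the finite network is typical and close to a limit trajectory on $[0,T]$. By Lemma 6(b) and (7), its Gram matrix stays above $\kappa I$ while $\vartheta$ is within some $\rho>0$ of $\vartheta(T)$. Since $\lambda$ is bounded, $\rho$ can be chosen independently of $T$. In that ball $-\frac d{dt}\|r\|\ge\sqrt\kappa\|\dot\vartheta\|$, so the remaining path has length at most $\|r(T)\|/\sqrt\kappa$. This is less than $\rho$ for large $T$. The flow never leaves the ball, and its loss decays exponentially. ∎

*Proof of Theorem 5:* Write $\Phi=\Phi_{y,y}$. Since $N_{y,y}$ is a seminorm, the optimality condition for $V_*$ reads

$$\Phi(U)\le\langle V_*,U\rangle\ \text{ for all }U,\qquad \Phi(V_*)=\|V_*\|^2.$$

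Lemma 10 gives $\|\dot A(s)\|=O(s)$ and

$$\langle\dot A(s),V_*\rangle\ge s\Phi(V_*)-o(s)=s\|V_*\|^2-o(s).\tag{12}$$

Define

$$\psi_i(t)=\int_0^t\sum_jr_j(s)\,[K(z_j(s),z_i(t))-K(z_j(s),z_i(s))]\,ds .$$

Inequality (5) says $\|\dot A\|^2\le r^\top\dot\psi$. Moreover $\dot\psi=O(t^2)$ and $r\to y$. Using (3),

$$\int_0^t\|\dot A\|^2\le\int_0^t\Phi(A(t)-A(s))\,ds+o(t^3)\le\int_0^ts\langle V_*,\dot A(s)\rangle\,ds+o(t^3).$$

Expanding the square and applying (12), we obtain

$$\int_0^t\|\dot A-sV_*\|^2ds\le-\int_0^ts\big(\langle V_*,\dot A\rangle-s\|V_*\|^2\big)ds+o(t^3)\le o(t^3).$$

The Cauchy–Schwarz inequality completes the proof. ∎

## V. Examples

### A. Interpolation without Learning

In the setting of Proposition 2, with $C$ large enough, let $h_1\le d$ and label each input by $Y$ times the sign of its first coordinate. With high probability Theorem 3 applies with $\eta=\eta_0$, so the training loss tends to zero at large depth.

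The prediction depends on $x$ only through its projection onto the row space $U_t$ of $A(t)$. By homogeneity we may compute the test accuracy with Gaussian $x$. It is then at most $\frac12+\frac1\pi\arcsin\|\Pi_{U_t}e_1\|$, where $\Pi_{U_t}$ is the orthogonal projection. With high probability $\|\Pi_{U_0}e_1\|=O(\sqrt{h_1/d})$. Since $A_0$ has full row rank, $U_t$ stays within $O(1/D)$ of $U_0$.

For large $D$, the test accuracy along the limit trajectory is therefore at most $\frac12+O(\sqrt{h_1/d})$, at all times and for all $Y$. This includes $h_1\asymp\sqrt d$ with $n=e^{c\sqrt d}$ samples, although two well-placed first-layer neurons would represent the concept.

### B. Nearly Repeated Inputs with One Wide Layer

Let $D=1$ and start from data satisfying Assumptions 1 and 2. We replace each input by copies within distance $\epsilon$, assuming that Assumption 1 still holds. For two copies with features $z,z'$ at angle $\theta$, the unit vectors in (9) cancel in the limit:

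$$\mathrm{Sgn}(P_zz')+\mathrm{Sgn}(P_{z'}z)=O(\theta).$$

*Agreeing labels.* With $k$ copies of each sample, the force and friction in Theorem 5 tend to $k^2F(y,y)$ and $kN_{y,y}$ as $\epsilon\to0$. Hence $V_*/k^2$ is close to $F(y,y)$ for large $k$ and small $\epsilon$. Unless $F(y,y)$ is a multiple of $A_0$, some feature rotates, and a nonvanishing fraction of its gates changes. Copying preserves the hypotheses of Theorem 3, so on such data depth is what causes the locking.

*Conflicting labels.* Take two copies with labels $y_i\pm W$, and let $e$ be the vector of these signs. At $\epsilon=0$ the number $W$ has no effect on training, and (2) gives $\bar r=We+O(1)$ uniformly in $W$. For fixed $W,T$ and small $\epsilon>0$, continuity gives the same estimate on $[0,T]$. Thus $\bar q=(We+O(1))\int_0^t\bar\lambda$.

As $\epsilon\to0$ we have $F(e,e)\to0$, while $N_{e,e}(V)\ge c\|V\|$ for $V\perp A_0$. Both are bilinear in $(p,q)$ with bounded coefficients. So for large $W$, any $T$, and all small $\epsilon>0$, Theorem 4 locks the first layer on $[0,T]$. Locking thus occurs already in the architecture of [1].

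## VI. Conclusion

We showed that the activation patterns of a partially over-parameterized ReLU network can remain fixed while its narrow layer moves arbitrarily far. On rigid data with balanced binary labels, enough wide layers force this behavior and give linear convergence. The first layer then learns essentially only a scale.

Several questions remain open.

- Our results are asymptotic in $h_2$ and require a small initial function. Explicit widths and fixed $\tau$ are not treated.
- The smallest depth that locks typical data is unknown.
- We prove the converse in Theorem 4 and the law in Theorem 5 only for $D=1$. Extending them requires a deep version of Lemma 10.

## Appendix A. Omitted Proofs

### Proof of Proposition 1

The recursion gives $0<\theta_1<\theta$ for $\theta>0$, and $\theta_1=\theta-\theta^2/(3\pi)+O(\theta^3)$. This yields part 1 and, since $\theta\mapsto\theta_1$ has bounded derivative, the Lipschitz property.

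Both $1-\theta/\pi$ and $\cos\theta_1$ are power series in $\cos\theta$ with nonnegative coefficients summing to one. The same is therefore true of $k_D$. By convexity, its derivative with respect to $\cos\theta$ is at most $1/(1-\cos\theta)$. This gives the range and part 2.

The increments $1/\theta_{l+1}-1/\theta_l$ are bounded by an absolute constant and tend to $1/(3\pi)$. Thus $\theta_l\sim3\pi/l$, and the summand with $l\sim xD$ tends to $x^3$. Dominated convergence and part 2 give part 3.

If $\theta\ge1/D$, then $\theta_j\ge c/D$ for all $j<D$. At least half of the summands are then at most $e^{-c/(2\pi)}$, which gives part 4. ∎

### Proof of Proposition 2

The norm bound is Bernstein's inequality. With probability at least $1-n(h_1+1)2^{-h_1}$, every input activates at least two neurons. Assumption 1 then holds almost surely.

Let $A_k$ denote the rows of $A_0$, and join two rows if their angle is at most $2\pi/3$. A random row is joined to two given rows with probability at least $1/3$. So the graph is connected with probability at least $1-h_1^2(2/3)^{h_1-2}$.

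Joined rows are both active on a wedge of measure at least $1/6$. Wedges have VC dimension $O(d)$, so with probability $1-e^{-cn}$ each such wedge contains at least $n/8$ inputs [16].

Let $V$ be as in Assumption 2, and let rows $k,l$ be joined. The quadratic form

$$(V_k^\top x)(A_l^\top x)-(V_l^\top x)(A_k^\top x)$$

vanishes at $n/8-n/20\ge2d$ or more inputs. It lies in a space of dimension at most $2d$ that is independent of the inputs. Almost surely no nonzero member of that space vanishes at $2d$ inputs, so the form is zero. Since $A_k$ and $A_l$ are not parallel, unique factorization gives $(V_k,V_l)=c(A_k,A_l)$. By connectivity, $c$ is common to all rows. ∎

### Proof of Lemma 6

With probability tending to one, all $B^l(0)$ have operator norm $O(\tau\sqrt{h_2})$. Given $B(0)$, the function $g(\cdot\,;B(0))$ is then a Rademacher process with sub-Gaussian increments of scale $O(\tau\|z-z'\|)$. Dudley's bound gives (a). Part (c) follows from the maximal inequality for bounded VC-subgraph classes [17] and the relative deviation inequality for VC classes [16].

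For (b), fix $\tau$. With gates $\chi^l$, define $\delta^D=w$ and

$$\delta^{l-1}=\tau^{-1}\sqrt{2/h_2}\,(B^l)^\top(\chi^l\odot\delta^l).$$

The gradient in $B^l$ is $(Dh_1h_2)^{-1/2}(\chi^l\odot\delta^l)(\zeta^{l-1})^\top$.

First take finitely many inputs and $B=B(0)$. The forward inner products and gate frequencies converge by the law of large numbers. For the backward pass we condition as in [6]. Let $\Pi$ project onto the span of the vectors $\zeta^{l-1}$. Given the forward passes, the matrices $B^l(I-\Pi)$, $l\ge2$, are still independent Gaussians. Replacing $B^l\Pi$ by an independent copy changes $\delta^{l-1}$ by $\Pi Xw$, where $X$ has bounded operator norm and is independent of $w$. This change has norm $O_P(1)$ because $\Pi$ has bounded rank.

Up to this error, the coordinates of $\delta^{l-1}$ are conditionally i.i.d. Gaussian. Hence the gradient inner products converge to $K$. Fourth moments also show that any $\epsilon h_2$ coordinates of $\delta^l$ carry squared norm at most $(C\sqrt\epsilon+o(1))h_2$.

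Now take the inputs to be an $\epsilon$-net of the sphere. Compare $(z,B)$ with $(\bar z,B(0))$ for the nearest net point $\bar z$. The preactivations satisfy $\|a^l-\bar a^l\|\le C(\epsilon\sqrt{h_2}+1)$. A gate can differ only if $|\bar a^l_p|\le\sqrt\epsilon$ or $|a^l_p-\bar a^l_p|\ge\sqrt\epsilon$. This affects a fraction $O(\sqrt\epsilon)+o(1)$ of the neurons. Downward induction on $l$ shows that the gradients differ by $O(\epsilon^{1/8})+o(1)$, with constants independent of the net. Taking $\epsilon$ small proves (b). ∎

### Proof of Lemma 7

By Lemma 6(a), $L(0)\to\frac12\|y\|^2$. The energy identity bounds $r$ and $\int\|\dot\vartheta\|^2$. Along a subsequence, $A$ converges locally uniformly and $\dot A$ converges weakly in $L^2$.

On bounded intervals, $B$ eventually stays within $1/\tau$ of $B(0)$. The chain rule and Lemma 6 give, locally uniformly,

$$g(z;B(t))=\int_0^t\sum_jr_jK(z_j,z)\,ds+o(1),\qquad \|\dot B\|^2=r^\top\mathbf K(A)r+o(1).$$

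So $u$ is within $o(1)$ of an equicontinuous family, and a further subsequence gives (4). Weak lower semicontinuity in the energy identity, on every time interval, gives (5). Since $u_i$ is homogeneous of degree one in $A$, we have $\langle A,\dot A\rangle=r^\top u$, and this passes to the limit. The second identity in (6) is the reproducing property. ∎

### Proof of Lemma 8

Drop the bars. Put $Q=\kappa q$ and $c=m^\top Q$, and change time by $ds=\kappa\lambda\,dt$. By (7), system (2) becomes

$$Q'=r=y-\lambda(3Q+cm+EQ),\qquad \lambda^2=1+\frac{3\|Q\|^2+c^2+Q^\top EQ}{\kappa\|A_0\|^2}.$$

Let $\phi'=1-3\lambda\phi$ with $\phi(0)=0$. We work on the initial interval where $3\lambda\phi\le1$ and $\|Q\|_\infty\le2Y\phi$. There $\|\lambda EQ\|_\infty\le10\eta Y$. Since $|m^\top y|\le2\eta nY$,

$$c'=-\lambda(3+\|m\|^2)c+O(\eta nY).$$

Suppose $\lambda|c|=C_0\eta Y$ for a large absolute constant $C_0$. Then $|c|'\le-\frac12C_0\eta nY$. In particular $cc'<0$, so

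$$\frac{\lambda'}\lambda\le\frac{4\|Q\|\|r\|}{2\|Q\|^2+c^2}\le\frac{\sqrt{2n}\,Y}{|c|}.$$

Because $\eta\ge n^{-1/2}$, we get

$$(\lambda|c|)'\le\lambda Y\big(\sqrt{2n}-\tfrac12C_0\eta n\big)<0.$$

Hence $\lambda|c|\le C_0\eta Y$ throughout.

The error $e=Q-\phi y$ therefore satisfies $\|e'+3\lambda e\|_\infty\le C_2\eta Y$ with $C_2$ absolute. Comparison with the equation for $\phi$ yields

$$\|Q-\phi y\|_\infty\le C_2\eta Y\phi,\qquad \|r-(1-3\lambda\phi)y\|_\infty=\|e'\|_\infty\le2C_2\eta Y.$$

If $C_2\eta_0\le1/16$, the condition $\|Q\|_\infty\le2Y\phi$ cannot be the first to fail. Stop when $1-3\lambda\phi=4C_2\eta$. This happens in finite time, because $\lambda\ge1$ and $\phi'\ge4C_2\eta$ until then. The displayed bounds give all the claims. ∎

### Proof of Lemma 9

By (8), $|Q_i|\ge Y/(4\lambda_1)$. With (6) and (7) this gives

$$\lambda_1^2\|A_0\|^2\ge\|g_{T_1}\|_{\mathcal H}^2\ge\frac{2\|Q\|^2}\kappa\ge\frac{nY^2}{8\kappa\lambda_1^2},\tag{13}$$

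which is the last claim.

Let $T_2$ be the first time with $\|\hat A-A_0\|=C_1/D$. Note that $\|\dot g_t\|^2_{\mathcal H}=r^\top\mathbf K(A)r$. On $[T_1,T_2]$, (5) and (7) give $-\frac d{dt}\|r\|\ge\sqrt{2\kappa}\,\lambda\|\dot g_t\|_{\mathcal H}$. As long as $\lambda\ge\lambda_1/2$, it follows that

$$\|g_t-g_{T_1}\|_{\mathcal H}\le\frac{C\eta\sqrt n\,Y}{\sqrt\kappa\,\lambda_1}.\tag{14}$$

By (6), $|\lambda-\lambda_1|\,\|A_0\|\le\|g_t-g_{T_1}\|_{\mathcal H}$. So (13) gives $|\lambda/\lambda_1-1|\le C\eta$. For small $\eta_0$, this bound and (14) hold on all of $[T_1,T_2]$.

Suppose $T_2<\infty$, and evaluate everything at $T_2$. Let $\varphi_i$ be the angle between $z_i$ and $z_i^0$, and put $\alpha_i=\frac43(1-k_D(\varphi_i))\ge0$. By the choice of $C_1$, for large $D$ more than $n/20$ indices have $\varphi_i\ge1/D$. Proposition 1 then gives

$$\sum_i\alpha_i^2\ge c_0^2n/20.\tag{15}$$

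For $j\ne i$, the angle between $z_i$ and $z_j^0$ is bounded away from zero. So Proposition 1 and (8) give, for large $D$,

$$g_{T_1}(z_i)=(1-\alpha_i)y_i+O(\eta Y).$$

Decompose the vector $\big((g_{T_2}-g_{T_1})(z_i)\big)_i$ as $bm+v$ with $v\perp m$. The quadratic form of $\mathbf K(A)$ is at most $4\kappa\lambda^2$ on unit vectors in $m^\perp$. Hence (14) gives $\|v\|\le C\eta\sqrt nY$. The loss is nonincreasing, so also $\|r\|\le C\eta\sqrt nY$. Therefore

$$\sum_i(\alpha_iy_i-bm_i)^2\le C\eta^2nY^2.$$

At least $n/3$ indices have $by_i\le0$, and each contributes at least $b^2m_i^2$. Thus $|b|\le C\eta Y$, and consequently $\sum_i\alpha_i^2\le C\eta^2n$. This contradicts (15) for small $\eta_0$. ∎

### Proof of Lemma 10

Work on a compact time interval on which no first-layer preactivation of the limit vanishes. In the approximating networks, row $p$ of $B^1$ is

$$\tau\sqrt{h_1}\,b_p+\frac{w_p\beta_p}{\sqrt{h_1h_2}},\qquad \beta_p(t)=\int_0^t\sum_jr_j\chi_{pj}z_j\,ds,$$

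where $\chi_{pj}$ are the gates. The vectors $\beta_p$ are uniformly bounded.

Put $\Lambda=\tau h_1\sqrt{h_2}$, so that $\Lambda\to\infty$ and $\Lambda\log h_2/h_2\to0$. Fix $t$ and $i$. Write $\omega=z_i/\|z_i\|$, $a_p=\Lambda b_p^\top\omega$ and $c_p=\beta_p^\top\omega$. Then $\chi_{pi}\in\partial\sigma(a_p+w_pc_p)$ and $\dot A=\sum_ir_iS_iv_ix_i^\top$, where

$$h_1v_i=\frac\Lambda{h_2}\sum_pw_pb_p1\{a_p>0\}+\frac1{h_2}\sum_p\chi_{pi}\beta_p+\frac\Lambda{h_2}\sum_pw_pb_p\big(\chi_{pi}-1\{a_p>0\}\big).$$

By Lemma 6(c), the first term tends to zero. Gates differ from those of the initial rows only in slabs of width $O(1/\Lambda)$. So the second term tends to $\int_0^t\sum_jr_jz_j\frac{\pi-\theta}{2\pi}\,ds$, where $\theta$ is the angle between $z_j(s)$ and $z_i(t)$.

The third term accounts for gate flips. Only bounded $a_p$ contribute, so it is uniformly bounded by Lemma 6(c). Applying that lemma to boxes intersected with slabs shows that

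$$\frac\Lambda{h_2}\sum_p\delta_{(w_p,b_p,a_p)}\to\mathrm{Unif}\{\pm1\}\otimes\nu\otimes\mathrm{Leb}$$

vaguely. Here $\nu$ is the uniform measure on the equator $b\perp\omega$, with total mass equal to the density of $b^\top\omega$ at zero. For unit $\zeta\perp\omega$,

$$\int1\{b^\top\zeta>0\}\,b\ \nu(db)=\frac\zeta{2\pi}.\tag{16}$$

Along any sequence of neurons with $b_p\to b$, Fatou's lemma places all limit points of $c_p$ in the interval

$$I(b)=\int_0^t\sum_jr_j(s)\,(z_j(s)^\top\omega)\,\partial\sigma(b^\top z_j(s))\,ds.$$

Fix a vector $e$, and let $\Psi(w,b,a)$ be the maximum of $w(\chi-\chi')b^\top e$ over $c\in I(b)$, $\chi\in\partial\sigma(a+wc)$ and $\chi'\in\partial\sigma(a)$. This function is bounded, compactly supported and upper semicontinuous. It dominates every limit of the summands paired with $e$. Hence the upper limit of the third term paired with $e$ is at most the integral of $\Psi$ against the limiting measure.

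The function $w(1\{a+wc>0\}-1\{a>0\})$ is nondecreasing in $c$, and its integral in $a$ equals $c$. The integral of $\Psi$ is therefore

$$\int\max_{c\in I(b)}c\,(b^\top e)\ \nu(db).$$

If $z_j(s)$ is not parallel to $\omega$, its gate is determined $\nu$-almost everywhere and (16) applies. If it is parallel, the gate is free and the contribution is $|r_j(s)|\,\|z_j(s)\|\,\|P_\omega e\|/(2\pi)$. Thus the last display is the support function of

$$\frac1{2\pi}\int_0^t\sum_jr_j\,(z_j^\top\omega)\ \mathrm{Sgn}(P_\omega z_j)\,ds.$$

For every $V$, the upper limit of $\langle\dot A(t),V\rangle$ is consequently bounded by the support function of the compact convex set in the lemma. Uniform boundedness, Fatou's lemma and weak convergence transfer this bound to the limiting $\dot A$. A countable dense set of $V$ gives the inclusion. ∎
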